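# Optimal Intervention on Weighted Networks without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a weighted network and a budget for lowering edge weights, how quickly can one minimize $f$, the sum of the $r$ largest squared singular values? Li, Eliassi-Rad, and Zhang (2023) proved an $O(1/T)$ rate for a Frank-Wolfe algorithm. Their bound assumes a spectral gap at every iterate and grows with the squared Frobenius norm of the input. We remove both dependencies. For every rank, weight matrix, and budget, our algorithm reaches *relative* error $O(\sqrt r\log^2 m/T)$ in $T$ iterations on a graph with $m$ edges, and it never exceeds the budget. A randomized implementation finds a $(1+\varepsilon)$-approximation in time $\tilde O(m\,r^{3/2}\varepsilon^{-3})$, which is nearly linear for every fixed rank and accuracy. The main tool is an edge-weight update that keeps the spectral norm of every iterate within a constant factor of $\sqrt{f^{\mathrm{OPT}}}$, however heavy the input graph is.

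## 1 Introduction

An epidemic on a contact network can be slowed by weakening its links. Which links should be weakened when the total reduction is limited? A well-studied answer is to make the top of the spectrum small [2, 3]. Li, Eliassi-Rad, and Zhang [1] formulate this for a weight matrix $W$ as the minimization of $f(M)=\sum_{k\le r}\lambda_k(M)^2$, where $\lambda_k$ is the $k$-th largest singular value. They identify edge centrality scores with the gradient of $f$ and run the Frank-Wolfe algorithm. Their main theorem states that

$$
f(M_T)-f^{\mathrm{OPT}}\le \frac{40\|W\|_F^2}{T}\Big(\frac{\sqrt r\,\max_t\lambda_1(M_t)}{\kappa}+r+C\Big),\tag{1.1}
$$

provided that $\kappa=\min_t\big(\lambda_r(M_t)-\lambda_{r+1}(M_t)\big)$ is positive.

This guarantee has two limitations. Lowering the top singular values tends to make them equal, so $\kappa$ can vanish at the optimum. Moreover, $\|W\|_F^2/f^{\mathrm{OPT}}$ can grow polynomially with the graph, and is unbounded as the weights vary. Standard smoothing removes the gap assumption but keeps a dependence on the size of the feasible set (see Section 4).

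We give an algorithm that, with no assumption on the instance, achieves

$$
f(M)-f^{\mathrm{OPT}}\le O\Big(\frac{\sqrt r\,\log^2 m}{T}\Big)\,f^{\mathrm{OPT}}\qquad\text{for }T\ge\sqrt r\log^2m.\tag{1.2}
$$

Compared with (1.1), the gap disappears, $\|W\|_F^2$ becomes $f^{\mathrm{OPT}}$, and $r$ becomes $\sqrt r$, at the price of logarithmic factors. Our iterations cost more than the rank-$r$ SVD used in [1], so we also bound the total time, by $\tilde O(m\,r^{3/2}\varepsilon^{-3})$. To our knowledge, this is the first nearly linear time $(1+\varepsilon)$-approximation for general instances with $r\ge2$.

Our approach has two parts. We smooth the centrality scores so that they are stable without a gap (Lemma 3.1). We then replace greedy edge selection with an update in which every node charges a price for its incident weight. The prices cap the spectral norm and can be found in polylogarithmically many passes over the edges (Lemmas 3.2 and 3.3). The cap is what lets an area-convexity argument, in the style of Sherman [7], give a relative error bound.

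**Organization.** Section 2 sets up the problem. Section 3 presents the algorithm and its guarantee. Sections 4 and 5 cover related work and open questions. The proofs are in Appendix A.

## 2 Preliminaries

**Problem setup.** Let $W$ be a nonnegative $n\times n$ matrix with $m\ge2$ positive entries, and let $B\ge0$ be the budget. Write $\operatorname{sum}(M)$ for the total edge weight of $M$, and let $S=\operatorname{sum}(W)-B$. The problem of [1] is

$$
\min_M\ f(M)\qquad\text{s.t.}\qquad 0\le M\le W,\quad \operatorname{sum}(M)\ge S.\tag{2.1}
$$

We assume $S>0$, since otherwise $M=0$ is optimal. Fix an optimum $M^\star$. By scaling it down, we have $\operatorname{sum}(M^\star)=S$.

**Example.** Take $W=I_n$, $B=n-1$, and $r=1$. The optimum is $I_n/n$, which has no gap. Every greedy direction in [1] has one nonzero entry. Thus, for any step sizes, the iterate $M_T$ has a diagonal entry of at least $1/T$, and $f(M_T)\ge(n/T)^2f^{\mathrm{OPT}}$. So (1.2) requires a different algorithm.

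For $r\ge2$, the objective is not even monotone in the weights. If $M$ is the $3\times3$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $1$, and $r=2$, then $\partial f/\partial M_{13}=-(2-\sqrt2)/2$. Hence (2.1) is not a packing problem.

**Notation.** Form the bipartite graph on the rows and columns of $W$, with an edge for each positive entry. Delete isolated nodes, leaving $N\le2m$ nodes. We may assume $r\le N$.

From now on, we identify $M$ with its symmetric $N\times N$ weighted adjacency matrix. The function $\operatorname{sum}$ still counts each edge once. For a symmetric $H$ with eigenvalues $h_1\ge\dots\ge h_N$, let

$$
\nu(H)=\Big(\sum_{k\le r}(h_k)_+^2\Big)^{1/2}.
$$

Then $\nu(M)=\sqrt{f(M)}$, and Weyl's inequality gives $|\nu(H)-\nu(H')|\le\sqrt r\,\|H-H'\|$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathrm{tr}}$ for the trace norm, and $\langle A,A'\rangle=\operatorname{tr}(AA')$. The matrix $|A|$ is the entrywise absolute value. Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides powers of $\log(mT)$. Running times count arithmetic operations and evaluations of scalar functions.

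**Guessing the scale.** We have $S/m\le\nu(M^\star)\le S$. The algorithm makes one run for each guess $\Lambda=2^{-j}S$ with $0\le j\le\log_2m$. In a run, we divide $W$ and $S$ by $\Lambda$ and restrict the weight of edge $e$ to $[0,w_e]$, where $w_e=\min\{W_e,1\}$.

A guess is *correct* if $1/2\le\nu(M^\star)\le1$ after this division. Some guess is correct, and for it $\|M^\star\|\le1$ and $M^\star\le w$.

**Parameters.** Given $T\ge1$, set

$$
b=\lceil\log_2m\rceil,\qquad L=\lceil C_0\log(mT)\rceil,\qquad \alpha=2C_1b,
$$

where $C_0,C_1\ge1$ are large absolute constants fixed in the proofs.

## 3 Spectral Optimization with Node Prices

We first define the scores, then the update of the edge weights, and finally combine the two.

### 3.1 Smoothed edge centrality as gradient

Let $\chi$ be a logistic random variable, with density $\omega(s)=1/(4\cosh^2(s/2))$. Given $H=\sum_kh_kv_kv_k^\top$, blur its eigenvalues to $y_k=h_k+\alpha\chi$. Let $\tau\ge0$ be the smallest threshold with $\sum_k\Pr(y_k>\tau)\le r$. Define

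$$
\Psi(H)=\Big(\sum_k\mathbb E\big[y_k^2\,\mathbf 1_{y_k>\tau}\big]\Big)^{1/2},\qquad
Z(H)=\frac1{\Psi(H)}\sum_k\mathbb E\big[y_k\mathbf 1_{y_k>\tau}\big]\,v_kv_k^\top .
$$

When $M$ has a gap and $\alpha\to0$, the edge entries of $Z(M)$ tend to a multiple of the generalized edge centrality scores of [1]. The following properties need no gap.

**Lemma 3.1.** *For all symmetric $H$ and $H'$:*

*(a) $Z(H)\succeq0$, $\operatorname{tr}Z(H)\le\sqrt r$, and $\langle Z(H),H'\rangle\le\nu(H')$.*

*(b) $\Psi(H)\ge\Psi(H')+\langle Z(H'),H-H'\rangle+\alpha\|Z(H)^{1/2}-Z(H')^{1/2}\|_F^2$.*

*(c) $\nu(H)\le\Psi(H)\le\nu(H)+\Psi(0)$, and $\Psi(0)=O(\alpha\sqrt r\log N)$.*

### 3.2 Capping the spectral norm via node prices

Let $\varphi(s)=(s+1/m)^{1+1/b}$. On $[0,1]$ it satisfies

$$
\varphi'(s)\ge\tfrac12,\qquad \tfrac12(s+1/m)\le\varphi(s)\le2(s+1/m).\tag{3.1}
$$

A *point* is a pair $x=(M,u)$, where $u\in\mathbb R^N_{>0}$ is a vector of prices, $0\le M\le w$, and

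$$
S\le\operatorname{sum}(M)\le S+1/(\Theta T).
$$

Here $\Theta=e^{O(L^2)}$ is fixed in the proof of Lemma 3.2. For each edge $\{i,j\}$ and each node $i$, define

$$
X_{ij}=\varphi(M_{ij}),\qquad a_{ij}=\sqrt{X_{ij}u_j/u_i},\qquad \ell_i=\sum_ja_{ij}^2=\frac{(Xu)_i}{u_i}.
$$

The matrices $X$ and $a$ vanish off the edges. We call $\ell_i$ the *load* of node $i$. The Schur test and (3.1) give

$$
\|M\|\le2\|X\|\le2\max_i\ell_i.\tag{3.2}
$$

The update takes cumulative scores $Y$ and a vector $p\ge0$ with

$$
\max_e|Y_e|\le4T\sqrt r,\qquad\|p\|_1\le4\sqrt r.\tag{3.3}
$$

A point is a *response* to $(Y,p)$ if it meets two conditions.

- **(R1)** For some $\vartheta\in[-\Theta,\Theta]$ and every edge $e=\{i,j\}$, the weight $M_e$ minimizes $(Y_e-\vartheta)s+u_iu_j\varphi(s)$ over $s\in[0,w_e]$.
- **(R2)** For every node $i$, the number $\hat p_i:=u_i^2-(\ell_i/8)^L$ lies in $[p_i,\ p_i+1/(NT)]$.

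Thus, an edge loses weight when its score or the prices of its endpoints are high, and a node's price rises steeply with its load.

**Lemma 3.2.** *If $\operatorname{sum}(w)\ge S$, a response can be computed deterministically in time $mL^{O(1)}$.*

For a response $x$ and any point $x'$, whose quantities we mark with primes, define

$$
\mathcal F(x')=\langle Y,M'\rangle+\langle\hat p,\ell'\rangle+\frac8{L+1}\sum_i\Big(\frac{\ell_i'}8\Big)^{L+1},\qquad
V(x,x')=\sum_{i,j}u_i^2(a'_{ij}-a_{ij})^2 .
$$

**Lemma 3.3.** *Let $x$ be a response and $x'$ a point.*

*(a) $\mathcal F(x')\ge\mathcal F(x)+V(x,x')/(2b)-2/T$.*

*(b) If the guess is correct, there is a point $x^\star=(M^\star,u^\star)$ with all loads at most $4$, and all loads of $x$ are at most $16$.*

*(c) Suppose $x$ and $x'$ have all loads at most $16$. Then $D=|M'-M|+\operatorname{Diag}(|\ell'-\ell|)$ satisfies $\|D\|\le80$ and $\|Du\|\le24\sqrt{V(x,x')}$.*

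### 3.3 Global optimization

**Derivation of the algorithm:** We alternate between scores and responses. The matrix passed to the scoring step is the running sum of the weights, with two corrections. The latest weights are counted twice, as a prediction of the next ones. The latest loads are subtracted from the diagonal, which compensates for the change in prices.

> **Algorithm 1** (one run, for a guess $\Lambda$)
>
> Set $H_0=0$ and $Y_0=0$. For $t=0,1,\dots,T$:
>
> 1. Compute $\hat Z_t$, equal to or approximating $Z_t=Z(H_t)$, on the edges and the diagonal.
> 2. If $t\ge1$, set $Y_t=Y_{t-1}+\hat Z_t$.
> 3. Compute a response $x_t=(M_t,u_t)$ to $(Y_t,\operatorname{diag}\hat Z_t)$, with loads $\ell_t$.
> 4. Set $K_t=M_t-\operatorname{Diag}(\ell_t)$ and $H_{t+1}=\sum_{s=0}^tM_s+K_t-K_0$.
>
> Return $\frac\Lambda T\sum_{t<T}M_t$, together with the value $\frac\Lambda T\Psi\big(\sum_{t<T}M_t\big)$.

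We discard a run if $\operatorname{sum}(w)<S$, if (3.3) fails, or if a load exceeds $16$. Among the remaining $O(\log m)$ runs, we output the matrix with the smallest value.

**Theorem 3.1.** *For every $W$, $B$, $r$, and $T\ge1$, Algorithm 1 with exact scores outputs a feasible solution $M$ of (2.1) with*

$$
\sqrt{f(M)}\le\Big(1+O\Big(\frac{\sqrt r\log^2m}{T}\Big)\Big)\sqrt{f^{\mathrm{OPT}}}.
$$

*Each iteration takes one symmetric eigendecomposition, the evaluation of the scores from it, and $\tilde O(m)$ further operations.*

*With randomized scores, the same guarantee holds with probability at least $0.9$, and the total running time is $\tilde O(mT^3)$. In particular, a feasible $M$ with $f(M)\le(1+\varepsilon)f^{\mathrm{OPT}}$ can be found in time $\tilde O(m\,r^{3/2}\varepsilon^{-3})$ for every $\varepsilon\in(0,1)$.*

**Running time analysis:** The proof allows any scores $\hat Z_t=\tilde Z_t+\Xi_t\succeq0$ that meet the following conditions. Exact scores meet them with $\tilde Z_t=Z_t$ and $\Xi_t=0$.

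- **(S1)** $\tilde Z_t\succeq0$ and $\|\tilde Z_t-Z_t\|_{\mathrm{tr}}\le\sqrt r/T$.
- **(S2)** $|(\Xi_t)_{ij}|\le\big((\tilde Z_t)_{ii}(\tilde Z_t)_{jj}/T\big)^{1/2}$ for all $i,j$.
- **(S3)** For the correct guess, $\big|\sum_{t=1}^T\langle\Xi_t,M_{t-1}-M^\star\rangle\big|\le\sqrt r$.

**Lemma 3.4.** *There is a randomized implementation of Step 1 that takes time $\tilde O(mT^2)$ and also estimates $\Psi$ to relative error $1/(10T)$. With probability at least $0.9$, all its estimates are accurate and (S1)–(S3) hold throughout.*

## 4 Related Work

Edge centrality was introduced for edge removal by Tong et al. [2], and Le et al. [3] consider several top eigenvalues. Bazgan et al. [4] round a semidefinite relaxation of the case $r=1$. The formulation (2.1) and the gradient view of the scores are from [1].

Gap-free rates for eigenvalue problems go back to Nesterov's smoothing [5], which gives $O(1/T)$ with projections. Hendrych et al. [6] combine smoothing with Frank-Wolfe and obtain $O(1/\sqrt T)$. On (2.1), both bounds scale with the Euclidean diameter of the feasible set.

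The closest technique is area convexity, due to Sherman [7] and extended to matrices by Jambulapati and Tian [8]. For box-spectraplex games, [8] obtains additive error $\delta$ with $\tilde O(\rho/\delta)$ iterations and $\tilde O((\rho/\delta)^{3.5})$ matrix-vector products. That setting corresponds to $r=1$, with $\rho$ the largest weighted degree of $W$, which can be arbitrarily larger than the optimum. We take from these papers the idea of weighting the primal regularizer by the dual variable. The node prices remove the dependence on $\rho$.

Width-independent solvers are known for packing problems with Schatten and Ky Fan norms [9, 10], and [11] develops multiplicative weights for Ky Fan norms. They work with sums of positive semidefinite matrices, whereas our objective is not monotone. Recent high-accuracy methods compute norms of a fixed nonnegative matrix [12] or minimize sums of two-variable functions [13]. They take superlinear time on sparse graphs, and we know of no reduction of (2.1) to them for $r\ge2$.

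Several ingredients are standard. The factorization $X_{ij}=a_{ij}a_{ji}$ is Mathias's form of the Schur test [14]. Powers with logarithmic exponents are common in packing algorithms [15]. The prediction in Step 4 follows Chambolle and Pock [16], and sketching matrix functions follows Arora and Kale [17].

## 5 Conclusion

Budgeted reduction of the top $r$ singular values admits a $1/T$ rate in relative error with no spectral assumption, and a nearly linear time approximation scheme for every fixed rank. These results are theoretical, and we have not tested the algorithm empirically.

Two questions remain. First, we do not know whether the factor $\sqrt r$ or the $\varepsilon^{-3}$ in the running time is necessary. Second, our theorem does not cover the time-varying problem of [1]. That objective is not convex, as $(xy)^2$ shows for two scalar weights, so it needs a separate argument.

## Appendix A: Complete Proofs

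### A.1 Proof for the smoothed scores

**Proof of Lemma 3.1.** Write $c=\Psi(H)$ and

$$
\pi_k=\Pr(y_k>\tau),\qquad\zeta_k=y_k\mathbf 1_{y_k>\tau}/c,\qquad z_k=\mathbb E\zeta_k>0.
$$

The $z_k$ are the eigenvalues of $Z=Z(H)$. By definition, $\sum_k\mathbb E\zeta_k^2=1$ and $\sum_k\pi_k\le r$, with equality in the latter if $\tau>0$. Therefore

$$
c^2=r\tau^2+\sum_k\mathbb E\big((y_k)_+^2-\tau^2\big)_+ .\tag{A.1}
$$

*(a)* Cauchy–Schwarz gives $z_k^2\le\pi_k\mathbb E\zeta_k^2$, and hence $\operatorname{tr}Z\le\sqrt r$. Let $A$ be the positive semidefinite part of $H'$. Then

$$
\langle Z,H'\rangle\le\sum_kz_k\,v_k^\top Av_k\le\Big(\sum_k\pi_k\,v_k^\top A^2v_k\Big)^{1/2}\le\nu(H').
$$

The last step is Ky Fan's maximum principle, using $0\le\pi_k\le1$ and $\sum_k\pi_k\le r$.

*(b)* Mark the quantities of $H'$ with primes, and define

$$
g(h)=\frac1{2c}\,\mathbb E\big((h+\alpha\chi)_+^2-\tau^2\big)_+ .
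$$

By (A.1), $\Psi(H)=\frac c2+\frac{r\tau^2}{2c}+\sum_kg(h_k)$. The derivative is

$$
g'(h)=\frac1{c\alpha}\int_\tau^\infty y\,\omega\Big(\frac{y-h}\alpha\Big)dy,
$$

so $g'(h_k)=z_k$. Since $\log\omega$ is $1$-Lipschitz, $\log g'$ is $(1/\alpha)$-Lipschitz. Integrating gives

$$
g(h_k+s)\le g(h_k)+\alpha z_k(e^{s/\alpha}-1)\qquad\text{for all real }s.\tag{A.2}
$$

For every real $y$ and every outcome of $\chi$,

$$
\frac1{2c}(y_+^2-\tau^2)_+\ge\zeta'_l\,y-\frac c2\,\zeta_l'^2-\frac{\tau^2}{2c}\mathbf 1_{y'_l>\tau'} .
$$

Substitute $y=h_k+s+\alpha\chi$ with $s=\alpha\log(z'_l/z_k)$, and take expectations. Combine the result with (A.2) and the inequality $z'\log(z'/z)-z'+z\ge(\sqrt z-\sqrt{z'})^2$. This gives

$$
g(h_k)\ge z'_lh_k+\alpha\big(\sqrt{z_k}-\sqrt{z'_l}\big)^2+\alpha\,\mathbb E[\chi\zeta'_l]-\frac c2\,\mathbb E\zeta_l'^2-\frac{\tau^2}{2c}\pi'_l .
$$

Sum over $k$ and $l$ with the doubly stochastic weights $\langle v_k,v'_l\rangle^2$. We obtain

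$$
\Psi(H)\ge\langle Z',H\rangle+\alpha\|Z^{1/2}-Z'^{1/2}\|_F^2+\alpha\sum_l\mathbb E[\chi\zeta'_l].
$$

Finally, $\Psi(H')=\sum_l\mathbb E[y'_l\zeta'_l]=\langle Z',H'\rangle+\alpha\sum_l\mathbb E[\chi\zeta'_l]$, which proves (b).

*(c)* By (A.1) and Jensen's inequality, $c^2\ge\sum_{k\le r}\mathbb E(y_k)_+^2\ge\nu(H)^2$. By (b) and (a),

$$
\Psi(0)\ge\Psi(H)-\langle Z(H),H\rangle\ge\Psi(H)-\nu(H).
$$

The right side of (A.1) remains an upper bound on $c^2$ if $\tau$ is replaced by any $\tau_0\ge0$. Take $H=0$ and $\tau_0=\alpha\log N$. Since $\Pr(\chi>s)\le e^{-s}$, we get $\Psi(0)^2\le r\alpha^2\log^2N+2\alpha^2(1+\log N)$. $\square$

### A.2 Proofs for the edge-weight update

**Proof of Lemma 3.2.** Fix $\vartheta$ and write $u_i=e^{\xi_i}$. Define $M$ by the minimization in (R1). Then $\varphi'(M_e)$ is $(\vartheta-Y_e)/(u_iu_j)$ clipped to $[\varphi'(0),\varphi'(w_e)]$.

We have $\log\varphi=(b+1)\log\varphi'+\text{const}$. Hence $\log X_{ij}$ is a Lipschitz function of $\xi_i+\xi_j$ with slope $-\gamma_{ij}\in[-(b+1),0]$. Define

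$$
\mathcal T_i(\xi)=\tfrac12\log\Big(p_i+\tfrac1{2NT}+(\ell_i/8)^L\Big),\qquad \ell_i=\sum_jX_{ij}e^{\xi_j-\xi_i}.
$$

Almost everywhere along any line segment,

$$
d\mathcal T_i=c_i\sum_j\theta_{ij}\big[(1-\gamma_{ij})\,d\xi_j-(1+\gamma_{ij})\,d\xi_i\big],
$$

where $0\le c_i\le L/2$ and the weights $\theta_{ij}=a_{ij}^2/\ell_i$ sum to one over $j$.

Let $\eta=1/(1+L(b+2)/2)$ and consider the map $\xi\mapsto(1-\eta)\xi+\eta\mathcal T(\xi)$. In its $i$-th coordinate, the coefficient of $d\xi_i$ is nonnegative. Since $|1-\gamma_{ij}|\le1+\gamma_{ij}$, the absolute values of all coefficients sum to at most $1-\eta$. So this map is a $(1-\eta)$-contraction in $\ell_\infty$.

Its fixed point has norm at most $\|\mathcal T(0)\|_\infty$. This is $O(L^2)$, because all loads at $\xi=0$ lie in $[1/(2m),4m]$. The iterates started at $0$ therefore stay in a cube of radius $O(L^2)$ that does not depend on $\vartheta$. They reach any accuracy $e^{-O(L^2)}$ in $L^{O(1)}$ passes over the edges, and a sufficiently accurate iterate satisfies (R2).

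Choose $\Theta=e^{O(L^2)}$ so that, throughout the cube, $\vartheta=-\Theta$ gives $M=0$ and $\vartheta=\Theta$ gives $M=w$. On the cube, each $\log X_e$ is $e^{O(L^2)}$-Lipschitz in $\vartheta$, because $\varphi'\ge1/2$. By contraction, the fixed point and its total weight are also $e^{O(L^2)}$-Lipschitz in $\vartheta$.

Now bisect on $\vartheta$, keeping the computed total weight below $S$ at one endpoint and at least $S$ at the other. After $O(L^2)$ steps, the two totals differ by at most $1/(\Theta T)$. The second endpoint gives a response. $\square$

**Proof of Lemma 3.3.** *(a)* The last term of $\mathcal F$ is convex in the loads, and $u_i^2=\hat p_i+(\ell_i/8)^L$. Thus

$$
\mathcal F(x')-\mathcal F(x)\ge\langle Y,M'-M\rangle+\sum_iu_i^2(\ell'_i-\ell_i).\tag{A.3}
$$

For an edge $e=\{i,j\}$, let

$$
\rho_1=u_ia'_{ij},\qquad\rho_2=u_ja'_{ji},\qquad\rho_0=u_ia_{ij}=u_ja_{ji}.
$$

Then $\rho_0^2=u_iu_jX_e$ and $\rho_1\rho_2=u_iu_jX'_e$. The contribution of $e$ to (A.3) is

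$$
2Y_e(M'_e-M_e)+(\rho_1-\rho_2)^2+2u_iu_j(X'_e-X_e).
$$

For $1<q\le2$ and $s,s'>0$, we have

$$
s'^q-s^q-qs^{q-1}(s'-s)\ge(q-1)\big(s'^{q/2}-s^{q/2}\big)^2 .
$$

Indeed, with $v=(s'/s)^{q/2}$, this is the weighted AM–GM inequality $(2-q)v^2+2(q-1)v\ge qv^{2/q}$. Taking $q=1+1/b$, the contribution of $e$ is at least

$$
2\big(Y_e+u_iu_j\varphi'(M_e)\big)(M'_e-M_e)+(\rho_1-\rho_2)^2+\frac2b\big(\sqrt{\rho_1\rho_2}-\rho_0\big)^2 .
$$

By (R1), the first term is at least $2\vartheta(M'_e-M_e)$, and these lower bounds sum to at least $-2/T$. For the other two terms, note that $\sqrt{\rho_1\rho_2}$ lies between $\rho_1$ and $\rho_2$, so

$$
(\rho_1-\rho_0)^2+(\rho_2-\rho_0)^2\le2(\rho_1-\rho_2)^2+4\big(\sqrt{\rho_1\rho_2}-\rho_0\big)^2 .
$$

The left side is the contribution of $e$ to $V(x,x')$. This proves (a).

*(b)* The unweighted adjacency matrix has norm at most $m$. So (3.1) and $\|M^\star\|\le1$ give $\|X^\star\|\le4$. Let $u^\star$ be a positive Perron vector of $X^\star$ on each connected component. Then all loads of $x^\star$ are at most $4$. For large $C_0$, the last term of $\mathcal F(x^\star)$ is at most $1$.

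Apply (a) with $x'=x^\star$, and use (3.3) and $\hat p\ge0$. We obtain

$$
\frac8{L+1}\sum_i(\ell_i/8)^{L+1}=O(mT\sqrt r).
$$

A load above $16$ would make the left side exceed $2^{L+1}/(L+1)$, which is impossible for large $C_0$.

*(c)* By (3.2), $\|D\|\le32+32+16$. Using $X_{ij}=a_{ij}a_{ji}$ and $a_{ji}u_j=a_{ij}u_i$, we have

$$
(X'_{ij}-X_{ij})u_j=a'_{ij}(a'_{ji}-a_{ji})u_j+a_{ij}(a'_{ij}-a_{ij})u_i .
$$

Every row of $a$ and $a'$ has norm at most $4$. Cauchy–Schwarz in each row gives $\big\||X'-X|u\big\|\le8\sqrt V$, where $V=V(x,x')$. By (3.1), $|M'-M|\le2|X'-X|$. Also,

$$
|\ell'_i-\ell_i|\le8\Big(\sum_j(a'_{ij}-a_{ij})^2\Big)^{1/2}.
$$

Together, these give $\|Du\|\le16\sqrt V+8\sqrt V$. $\square$

### A.3 Proof for the convergence guarantee

**Proof of Theorem 3.1.** Consider the run with a correct guess, and assume (S1)–(S3). Then $\operatorname{tr}\tilde Z_t\le2\sqrt r$ and (3.3) holds. By Lemma 3.3(b), the run is not discarded, and $\|M_t\|\le32$ for all $t$.

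Let $\mathcal F_t$ and $\hat p_t$ belong to the response $x_t$. Interpret the index $-1$ as $0$, and define

$$
p_t=\operatorname{diag}Z_t,\qquad V_t=V(x_{t-1},x_t),\qquad e_*=(\sqrt r/T)^{1/2}.
$$

Let $D_t$ be the matrix of Lemma 3.3(c) for the pair $(x_{t-1},x_t)$. Let $\delta_t$ be the vector of row norms of $Z_t^{1/2}-Z_{t-1}^{1/2}$. Note that $V_0$, $D_0$, and $\delta_0$ vanish.

*Step 1: a potential function.* For $t\ge1$,

$$
\mathcal F_t(x_t)=\mathcal F_{t-1}(x_t)+\langle\hat Z_t,M_t\rangle+\langle\hat p_t-\hat p_{t-1},\ell_t\rangle .
$$

By (S1) and (R2), $\|\hat p_t-p_t-\operatorname{diag}\Xi_t\|_1\le2e_*^2$. Lemma 3.3(a) then yields

$$
\begin{aligned}
\mathcal F_t(x_t)-\mathcal F_{t-1}(x_{t-1})\ge{}&\frac{V_t}{2b}+\langle Z_t+\Xi_t,M_t\rangle+\langle p_t-p_{t-1},\ell_t\rangle\\
&+\langle\operatorname{diag}(\Xi_t-\Xi_{t-1}),\ell_t\rangle-O(e_*^2).
\end{aligned}
$$

Next, $H_t-H_{t-1}=2M_{t-1}-M_{t-2}-\operatorname{Diag}(\ell_{t-1}-\ell_{t-2})$. Lemma 3.1(b) yields

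$$
\Psi(H_{t-1})-\Psi(H_t)\ge\alpha\|\delta_t\|^2-\langle Z_t,2M_{t-1}-M_{t-2}\rangle+\langle p_t,\ell_{t-1}-\ell_{t-2}\rangle .
$$

Define

$$
E_t=\mathcal F_t(x_t)-\Psi(H_t)-\langle Z_t,M_t-M_{t-1}\rangle-\langle p_t,\ell_{t-1}\rangle-\langle\operatorname{diag}\Xi_t,\ell_t\rangle .
$$

Adding the two inequalities gives

$$
E_t-E_{t-1}\ge\frac{V_t}{2b}+\alpha\|\delta_t\|^2+\langle\Xi_t,M_{t-1}\rangle+\Gamma_t-O(e_*^2),\tag{A.4}
$$

where

$$
\begin{aligned}
\Gamma_t={}&-\langle Z_t-Z_{t-1},M_{t-1}-M_{t-2}\rangle+\langle p_t-p_{t-1},\ell_t-\ell_{t-2}\rangle\\
&+\langle\Xi_t,M_t-M_{t-1}\rangle-\langle\operatorname{diag}\Xi_{t-1},\ell_t-\ell_{t-1}\rangle .
\end{aligned}
$$

*Step 2: bounding the cross terms.* Taking absolute values entrywise,

$$
|\Gamma_t|\le\big\langle|Z_t-Z_{t-1}|,\,D_t+D_{t-1}\big\rangle+\big\langle|\Xi_t|+|\Xi_{t-1}|,\,D_t\big\rangle .
$$

Let $\sigma_t$, $\tilde\sigma_t$, and $\hat\sigma_t$ be the entrywise square roots of the diagonals of $Z_t$, $\tilde Z_t$, and $\hat Z_t$. The triangle inequality, (S1), (S2), and (R2) give, respectively,

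$$
\|\sigma_t-\sigma_{t-1}\|\le\|\delta_t\|,\quad\|\tilde\sigma_t-\sigma_t\|\le e_*,\quad\|\hat\sigma_t-\tilde\sigma_t\|\le2e_*,\quad0\le\hat\sigma_t\le u_t .
$$

Let $v$ be any of $\sigma_t,\sigma_{t-1},\tilde\sigma_t,\tilde\sigma_{t-1}$. It is within distance $\|\delta_t\|+\|\delta_{t-1}\|+4e_*$ of both $\hat\sigma_{t-1}$ and $\hat\sigma_{t-2}$. Since $D_t$ and $D_{t-1}$ are nonnegative, Lemma 3.3(c) gives $\|D_tv\|+\|D_{t-1}v\|=O(R_t)$, where

$$
R_t=\sqrt{V_t}+\sqrt{V_{t-1}}+\|\delta_t\|+\|\delta_{t-1}\|+e_* .
$$

The identity

$$
Z_t-Z_{t-1}=(Z_t^{1/2}-Z_{t-1}^{1/2})Z_t^{1/2}+Z_{t-1}^{1/2}(Z_t^{1/2}-Z_{t-1}^{1/2})
$$

shows that $|Z_t-Z_{t-1}|\le\delta_t\sigma_t^\top+\sigma_{t-1}\delta_t^\top$ entrywise. Condition (S2) says that $|\Xi_t|\le T^{-1/2}\tilde\sigma_t\tilde\sigma_t^\top$, and we have $T^{-1/2}\|\tilde\sigma_t\|\le2e_*$. Therefore $|\Gamma_t|=O\big((\|\delta_t\|+e_*)R_t\big)$, and AM–GM gives

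$$
|\Gamma_t|\le\frac{V_t+V_{t-1}}{4b}+C_1b\big(\|\delta_t\|^2+\|\delta_{t-1}\|^2+e_*^2\big).
$$

Here $C_1$ is an absolute constant that does not depend on $\alpha$. We use it to define $\alpha=2C_1b$.

*Step 3: summing.* When (A.4) is summed over $t$, its first two terms absorb all the $V$ and $\delta$ terms of $\Gamma_t$. Hence

$$
E_T\ge E_0+\sum_{t=1}^T\langle\Xi_t,M_{t-1}\rangle-O(b\sqrt r).
$$

The last three terms in the definition of $E_t$ are $O(\sqrt r)$ in absolute value. Since $\mathcal F_0(x_0)\ge0$, we have $E_0\ge-\Psi(0)-O(\sqrt r)$.

At the other end, Lemmas 3.3(a,b) and 3.1(a), together with (S1), give

$$
\mathcal F_T(x_T)\le\mathcal F_T(x^\star)+2\le T\nu(M^\star)+\sum_{t=1}^T\langle\Xi_t,M^\star\rangle+O(\sqrt r).
$$

Combining these bounds with (S3) and Lemma 3.1(c),

$$
\nu(H_T)\le\Psi(H_T)\le T\nu(M^\star)+O(\sqrt r\log^2m).
$$

The matrix $H_T$ differs from $\sum_{t<T}M_t$ by $O(1)$ in spectral norm. Using Lemma 3.1(c) again, we get

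$$
\frac1T\Psi\Big(\sum_{t<T}M_t\Big)\le\nu(M^\star)+O\Big(\frac{\sqrt r\log^2m}T\Big).
$$

Since $\nu(M^\star)\ge1/2$, the value of this run is at most $\big(1+O(\sqrt r\log^2m/T)\big)\sqrt{f^{\mathrm{OPT}}}$ in the original units.

Every surviving run returns an average of feasible matrices, and its value bounds $\sqrt f$ from above by Lemma 3.1(c). So the run with the smallest value satisfies the claim. Estimating the values to relative error $1/(10T)$ changes only the constant.

The running times follow from Lemmas 3.2 and 3.4. For the last statement, take $T$ to be a sufficiently large multiple of $\sqrt r\log^2m/\varepsilon$. $\square$

### A.4 Proof for the running time

We use three known facts.

- **Polynomial approximation** [19, Theorem 8.2]. Let $R\ge1$ and $K\ge1>\delta>0$. Suppose a function is analytic and bounded by $K$ on $\{|\operatorname{Re}h|\le2R,\ |\operatorname{Im}h|\le1\}$. Then its Chebyshev interpolant of degree $O(R\log(2RK/\delta))$ has error at most $\delta$ on $[-R,R]$.
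- **Trace estimation** [18]. The trace of an $N\times N$ positive semidefinite matrix can be estimated to relative error $\epsilon$, with failure probability $\delta$, from $J=O(\epsilon^{-1}\log(1/\delta))$ matrix-vector products and $O(NJ^2)$ further operations.
- **The Johnson–Lindenstrauss lemma.** A Gaussian projection to $O(\epsilon^{-2}\log(N/\delta))$ dimensions preserves every inner product $\langle v,v'\rangle$ among $N$ fixed vectors to within $\epsilon\|v\|\|v'\|$, with probability $1-\delta$.

**Proof of Lemma 3.4.** In a run that has not been discarded, every queried matrix $H$ has $O(m)$ nonzero entries and norm $O(T)$. Its diagonal entries are at least $-16$. By (A.1),

$$
c^2=\Psi(H)^2\ge\mathbb E(\alpha\chi-16)_+^2=\Omega(1).
$$

*Matrix-vector products.* For $d\in\{0,1,2\}$ and $0\le s\le O(T)+\alpha\log(2N)$, define

$$
\mu_d(h;s)=\frac1\alpha\int_s^\infty y^d\,\omega\Big(\frac{y-h}\alpha\Big)dy .
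$$

For $|\operatorname{Im}z|\le1$, we have $|\arg\omega(z)|\le1$ and $|\omega(z)|\le2\omega(\operatorname{Re}z)$. So $\mu_d(\cdot;s)$ is analytic with positive real part on $|\operatorname{Im}h|\le1$. Its square root is analytic there, and is bounded by $(mT)^{O(1)}$ for $|\operatorname{Re}h|=O(T)$.

Thus, a polynomial in $H$ of degree $\tilde O(T)$ approximates $\mu_d(H;s)^{1/2}$ to any inverse polynomial accuracy in $mT$. It can be applied to a vector in time $\tilde O(mT)$, and its square is positive semidefinite. Since $r\ge1$ and $c=\Omega(1)$, these additive errors are absorbed in the bounds below.

*Finding the threshold.* Let $\epsilon=c_0/T$ for a small constant $c_0$. Each trace $\operatorname{tr}\mu_d(H;s)$ can be estimated to relative error $\epsilon$ in time $\tilde O(mT^2)$.

The count $n(s)=\operatorname{tr}\mu_0(H;s)$ is decreasing, its logarithm is $1$-Lipschitz, and $n(\tau)=\min\{n(0),r\}$. Also, $n(s)\le1/2$ for $s\ge\|H\|+\alpha\log(2N)$.

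If the estimate of $n(0)$ is at most $r$, take $\hat\tau=0$. Otherwise, bisect by comparing estimates of $n(s)$ with $r$ until the interval has length at most $\epsilon$, and let $\hat\tau$ be an endpoint. In both cases, $|n(\hat\tau)-n(\tau)|=O(\epsilon r)$.

Let $\tau^+=\max\{\tau,\hat\tau\}$. Either $\tau^+=0$ or $n(\tau^+)\ge r/2$, so $r(\tau^+)^2\le2c^2$. Replacing $\tau$ by $\hat\tau$ therefore has two effects:

- It changes $\operatorname{tr}\mu_2$ by $O(\epsilon r(\tau^+)^2)=O(\epsilon c^2)$.
- It changes the matrix $\mu_1$ by a semidefinite matrix of trace norm $O(\epsilon r\tau^+)=O(\epsilon\sqrt r\,c)$.

We thus obtain an estimate $\hat c=(1\pm O(\epsilon))c$. Let $Q$ be the polynomial approximation to $(\mu_1(H;\hat\tau)/\hat c)^{1/2}$. For small $c_0$, the estimate $\hat c$ has the claimed accuracy and $\tilde Z=Q^2$ satisfies (S1).

*Sketching.* Draw a fresh $N\times J$ matrix $\Pi$ with independent $\mathcal N(0,1/J)$ entries, where $J$ is a large multiple of $T\log(mT)$. Set $\hat Z=Q\Pi\Pi^\top Q$. Computing $Q\Pi$, and then the edge and diagonal entries of $\hat Z$, takes time $\tilde O(mT^2)$. The Johnson–Lindenstrauss lemma gives (S2). By a union bound, all trace estimates and projections in all runs succeed with probability at least $0.99$.

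It remains to check (S3). Condition on everything before $\Pi$ is drawn in iteration $t$, and let $A=M_{t-1}-M^\star$. Then $\langle\Xi_t,A\rangle$ has mean zero. If no failure has occurred so far, its variance is

$$
\frac2J\|QAQ\|_F^2\le\frac2J\|A\|^2(\operatorname{tr}\tilde Z_t)^2=O(r/J).
$$

The sum in (S3), stopped at the first failure, is therefore a martingale with variance $O(Tr/J)\le r/100$. By Chebyshev's inequality, its absolute value exceeds $\sqrt r$ with probability at most $0.01$. The total failure probability is below $0.1$. $\square$
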